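# Trust Region Interior Point Methods: A Short Proof of Optimal ℓ₂-Path Following

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the main theorem of Dadush, Ma, Natura, and Végh on the trust region interior point method of Lan, Monteiro, and Tsuchiya. In every ℓ₂-neighborhood of the central path of width at most $2^{-8}$, the number of iterations is within an absolute constant factor of the straight line complexity of that neighborhood. We analyze their algorithm with one correction: a trust region step is accepted only if it beats the affine scaling step. An example shows that the theorem fails for their pseudocode as printed, which omits this comparison.

A logarithmic potential on the iterates replaces the curvature inequalities of the original proof. We also solve the trust region subproblem, to the constant accuracy that the method needs, from the coefficients of one characteristic polynomial. For fixed width, an iteration then takes $\tilde O(n^\omega)$ arithmetic operations deterministically, where the original bound used randomization.

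## 1 Introduction

Consider a strictly feasible pair of linear programs

$$\min\{\langle c,x\rangle: \mathbf Ax=b,\ x\ge \mathbf 0\},\qquad \max\{\langle b,y\rangle:\mathbf A^\top y+s=c,\ s\ge \mathbf 0\},\tag{LP}$$

where $\mathbf A\in\mathbb R^{m\times n}$ has rank $m$. Let $\mathcal P$ and $\mathcal D$ be the sets of feasible $x$ and $s$. The *gap* of $z=(x,s)\in\mathcal P\times\mathcal D$ is $\overline\mu(z):=\langle x,s\rangle/n$. Its *centrality error* is $E(z):=xs-\overline\mu(z)\mathbf 1$, where $xs$ is the entrywise product.

**Central path neighborhoods.** The points with positive gap and no centrality error form the central path. Many interior point methods (IPMs) follow it inside the *ℓ₂-neighborhood*

$$\mathcal N^2(\beta):=\{z\in\mathcal P\times\mathcal D:\ \overline\mu(z)>0,\ \|E(z)\|\le\beta\,\overline\mu(z)\}.$$

We write $\overline{\mathcal N}^2(\beta)$ for the closure of this set.

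**Straight-line complexity bounds.** For $\mu_0>\mu_1\ge0$, consider the piecewise linear curves $\Gamma:[\mu_1,\mu_0]\to\overline{\mathcal N}^2(\beta)$ with $\overline\mu(\Gamma(\mu))=\mu$ for all $\mu$. The *straight line complexity* $\mathrm{SLC}(\mathcal N^2(\beta),\mu_1,\mu_0)$ is the least number of segments of such a curve.

Allamigeon, Benchimol, Gaubert, and Joswig [1] used quantities of this kind to prove lower bounds for IPMs. Allamigeon, Dadush, Loho, Natura, and Végh [2] matched these bounds up to a polynomial factor. Dadush, Ma, Natura, and Végh [5] then obtained a constant factor in the ℓ₂-neighborhood for TR2-IPM, their version of the method of Lan, Monteiro, and Tsuchiya [9].

### 1.1 Our contributions

We give a new proof of [5, Theorem 1.4], which that paper calls its main theorem.

**Theorem 1.1.** *Let $\bar\beta\in(0,2^{-8}]$ and $\mu_0>\mu_1\ge0$. Let $z_0\in\mathcal N^2(\bar\beta)$ satisfy $\overline\mu(z_0)\in[\mu_1,\mu_0]$. Run TR2-IPM, with the comparison of predictor steps (Algorithm 1), from $z_0$ with $\beta=\bar\beta/82$.*

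*(i) All iterates, and the segments joining consecutive iterates, lie in $\overline{\mathcal N}^2(\bar\beta)$.*

*(ii) The gap is at most $\mu_1$ after $O(\mathrm{SLC}(\mathcal N^2(\bar\beta),\mu_1,\mu_0))$ iterations. The implied constant is absolute.*

*(iii) For fixed $\bar\beta$, each iteration has a deterministic strongly polynomial implementation with $O(n^\omega\log n)$ arithmetic operations.*

Here $\omega\in(2,3)$ is any exponent such that $n\times n$ matrices can be multiplied in $O(n^\omega)$ operations. Part (iii) implies both bounds of [5], namely $O(n^3)$ deterministic and $\tilde O(n^\omega)$ randomized. As in [5], the cost depends on $\bar\beta$ only through an additive $O(\log\log(1/\bar\beta))$ term.

**A correction to the pseudocode.** Algorithm 2 of [5] takes a trust region step whenever its test shows that an affine scaling step of length $3/4$ is possible. The test can succeed when no long segment is present, and the trust region step can then be very short. In Appendix A we show that this rule can need $\Omega(\sqrt n/\bar\beta)$ iterations on an instance with straight line complexity one. Some correction is therefore necessary. We keep all directions and parameters of [5] and take whichever of the two steps gives the smaller gap.

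The separate wide-neighborhood theorem of [5] is not treated here.

### 1.2 Our techniques

The algorithm recenters to width $\beta$ but must compete with segments of width $82\beta$. The proof in [5] has two stages. It first competes with segments of width $\beta$. It then shows that straight line complexity is stable under a change of width. The second stage moves breakpoints to the central path, proves separate curvature inequalities for short and long segments, and subdivides recursively.

We count the iterations on a segment of width $82\beta$ directly. Affine scaling alone crosses a short segment in $O(1)$ iterations. On a long segment there is a partition $(B,N)$ of $[n]$ such that $u=(x_B,s_N)$ changes by only $O(\beta)$ in relative ℓ₂-norm. Our potential is

$$\Phi(z):=\sum_{i\in B}\log x_i+\sum_{i\in N}\log s_i .$$

Take two recentered iterates whose gaps differ by a factor of at least $100$. Between them $u$ must change by more than $10\beta$, since otherwise the trust region step from the first would have overtaken the second. The drop in $\Phi$ turns out to be comparable to the square of this change. Each factor of $100$ thus costs $\Omega(\beta^2)$, out of a total of $O(\beta^2)$.

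To compute a trust region step, [5] approximates the eigenvalues of a matrix by pivoted Cholesky factorization or by a randomized eigendecomposition. We use ratios of consecutive coefficients of a characteristic polynomial. These are accurate within a factor $n$, and a plain geometric search then suffices.

### 1.3 Further related work

We use no result of [5] as a black box, but several ideas come from it. Polarization was formalized in [2], and its ℓ₂ form is from [5]. Our Lemmas 3.1, 4.2, and 4.3 adapt the analysis of the trust region step in [5, Section 4]; see also Dadush's lecture notes [3]. Lemmas 2.4 and 4.1 are coarse versions of estimates in [5, Sections 2.5 and 5]. The potential was suggested by the approximate Pythagorean relation between central path points in [5, Lemmas 6.9–6.11].

The predictor and corrector estimates are standard [10], and the proximity bound in Lemma 2.3 is a variant of Gonzaga's [6]. Keeping the better of two predictor steps is a familiar device, used for example in [2].

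The Lagrangian treatment of trust region problems is classical [11]. Locating the multiplier from approximate eigenvalues is the plan of [5, Section 7]. Estimating roots by ratios of coefficients is also classical; see Ostrowski [12].

### 1.4 Roadmap and organization of the paper

Section 2 collects three elementary lemmas. Section 3 describes the algorithm and proves part (i) of Theorem 1.1. Section 4 proves part (ii), and Section 5 proves part (iii). Appendix A justifies the correction and is not needed for the proof.

## 2 Preliminaries

### 2.1 Notation

Throughout, $\bar\beta=82\beta\le2^{-8}$, so $\beta<5\cdot10^{-5}$. Products, quotients, and inequalities of vectors are entrywise, and $\|\cdot\|$ is the ℓ₂-norm. If $\|f-\mathbf 1\|\le\varepsilon<1$ and $\|f'-\mathbf 1\|\le\varepsilon'$, then

$$\|ff'-\mathbf 1\|\le(1+\varepsilon)(1+\varepsilon')-1,\qquad \|\mathbf 1/f-\mathbf 1\|\le\frac{\varepsilon}{1-\varepsilon}.\tag{1}$$

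A *direction* is a pair $\Delta z=(\Delta x,\Delta s)\in\ker(\mathbf A)\times\operatorname{Im}(\mathbf A^\top)$. Every direction has $\langle\Delta x,\Delta s\rangle=0$, so $\overline\mu$ is affine on $\mathcal P\times\mathcal D$. The *local coordinates* of $\Delta z$ at a point $z>\mathbf 0$ are $\Delta\bar x:=\Delta x/x$ and $\Delta\bar s:=\Delta s/s$.

Given a partition $(B,N)$ of $[n]$, we regroup $z$ into two vectors of $\mathbb R^n$,

$$u:=(x_B,s_N),\qquad v:=(s_B,x_N).$$

Thus $uv=xs$. We define $u',v'$ from $z'$, and $\Delta u,\Delta v$ from $\Delta z$, in the same way, and we set

$$\phi(z,z'):=u'/u-\mathbf 1 .$$

The *drift* and the *residual* of a direction at $z$ are

$$a:=\Delta u/u,\qquad d:=\mathbf 1+\Delta v/v .$$

### 2.2 Preliminaries on computation

As in [5], we count the operations $+,-,\times,/$ and comparisons. Square roots are not allowed. We cite only the following results.

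**Fact 2.1.** *Let $\mathbf M$ be a matrix with $O(n)$ rows and columns. A basis of $\ker(\mathbf M)$, a solution of any consistent system $\mathbf M\xi=\eta$, and $\mathbf M^{-1}$ if it exists, can be computed deterministically in $O(n^\omega)$ operations [7]. If $\mathbf M$ is square, its characteristic polynomial can be computed deterministically in $O(n^\omega\log n)$ operations [8].*

### 2.3 Preliminaries on interior point methods

**Lemma 2.2.** *Every direction at $z\in\mathcal N^2(\bar\beta)$ satisfies*

$$\|(\Delta\bar x,\Delta\bar s)\|\le1.01\,\|\Delta\bar x+\Delta\bar s\|,\qquad \|\Delta x\Delta s\|\le\frac12\sum_i x_is_i(\Delta\bar x_i+\Delta\bar s_i)^2 .$$

*Proof.* Orthogonality gives $\sum_i x_is_i(\Delta\bar x_i^2+\Delta\bar s_i^2)=\sum_i x_is_i(\Delta\bar x_i+\Delta\bar s_i)^2$. The weights $x_is_i$ agree within a factor $(1+\bar\beta)/(1-\bar\beta)$, which gives the first bound. The second follows by summing $|\Delta x_i\Delta s_i|\le\frac12x_is_i(\Delta\bar x_i^2+\Delta\bar s_i^2)$. ∎

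The next identity controls both the distance between points of equal gap and the change in the potential.

**Lemma 2.3.** *Let $z,z'\in\mathcal P\times\mathcal D$ be positive. For any partition, $\phi=\phi(z,z')$ satisfies*

$$\sum_i x_i's_i'\,\frac{\phi_i^2}{1+\phi_i}=\langle\phi,\ x's'-xs\rangle.\tag{2}$$

*In particular, if $z\in\mathcal N^2(\bar\beta)$ and $z'\in\mathcal N^2(\beta)$ have the same gap, then $\|\phi\|\le2\bar\beta$.*

*Proof.* We have $0=\langle u'-u,v'-v\rangle=\langle\phi,uv'-xs\rangle$. Substituting $uv'=x's'-x's'\phi/(\mathbf 1+\phi)$ gives (2).

If the gaps are equal, then $x's'-xs=E(z')-E(z)$, and (2) yields

$$(1-\beta)\frac{\|\phi\|^2}{1+\|\phi\|}\le(\beta+\bar\beta)\|\phi\| .$$

Hence $\|\phi\|/(1+\|\phi\|)\le1.02\bar\beta$, and so $\|\phi\|\le2\bar\beta$. ∎

**Lemma 2.4.** *If $[z,z']\subseteq\overline{\mathcal N}^2(\bar\beta)$, then $\|(x'-x)(s'-s)\|\le4\bar\beta\,(\overline\mu(z)+\overline\mu(z'))$.*

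*Proof.* Since $\overline\mu$ is affine, expanding the products gives

$$(x'-x)(s'-s)=2E(z)+2E(z')-4E\big(\tfrac{z+z'}2\big).$$

Now apply the triangle inequality. ∎

## 3 The ℓ₂-Trust Region Interior Point Method

### 3.1 Description of the algorithm

Let $z$ be the current point and $\mu=\overline\mu(z)$.

**Corrector and affine scaling steps.** The directions $\Delta z^{\rm c}$ and $\Delta z^{\rm a}$ are determined by

$$s\Delta x^{\rm c}+x\Delta s^{\rm c}=-E(z),\qquad \Delta\bar x^{\rm a}+\Delta\bar s^{\rm a}=-\mathbf 1 .$$

Put $\kappa:=\|\Delta x^{\rm a}\Delta s^{\rm a}\|/\mu$ and $g(\alpha):=\alpha^2\kappa/(1-\alpha)$. We say that *the test succeeds* if $g(3/4)\le80\beta$, that is, if $\kappa\le320\beta/9$. In this case let $\alpha^{\rm a}:=3/4$. Otherwise let $\alpha^{\rm a}\in(0,3/4]$ be any number with $80\beta\le g(\alpha^{\rm a})\le81\beta$.

**Trust region step.** The *associated partition* is $B=\{i:|\Delta\bar x^{\rm a}_i|\le|\Delta\bar s^{\rm a}_i|\}$ and $N=[n]\setminus B$. The primal and dual trust region problems for this partition are

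$$\min_{\Delta x\in\ker(\mathbf A)}\{\|d_N\|:\|a_B\|\le12\beta\},\qquad \min_{\Delta s\in\operatorname{Im}(\mathbf A^\top)}\{\|d_B\|:\|a_N\|\le12\beta\}.\tag{TR}$$

Let $\delta:=1/64$. A direction is *$\delta$-optimal* if, in both problems, its objective value is at most the optimum and it exceeds the radius by at most a factor $1+\delta$.

Let $\Delta z^{\rm TR}$ be any $\delta$-optimal direction, with drift $a^{\rm TR}$ and residual $d^{\rm TR}$. Then $\|a^{\rm TR}\|\le18\beta$. Let $r:=\|(\mathbf 1+a^{\rm TR})d^{\rm TR}\|$, choose $\hat r$ with $\hat r\le r\le1.01\hat r$, and set

$$\alpha^{\rm TR}:=\frac{36\beta}{36\beta+\hat r}.$$

> **Algorithm 1: TR2-IPM.** Start from $z=z_0$. While $\overline\mu(z)>\mu_1$:
>
> 1. If $z\notin\mathcal N^2(\beta)$, replace $z$ by $z+\Delta z^{\rm c}$.
> 2. Compute $z^{\rm a}:=z+\alpha^{\rm a}\Delta z^{\rm a}$.
> 3. If the test fails, replace $z$ by $z^{\rm a}$.
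> 4. Otherwise compute $z^{\rm TR}:=z+\alpha^{\rm TR}\Delta z^{\rm TR}$, and replace $z$ by whichever of $z^{\rm a}$ and $z^{\rm TR}$ has the smaller gap.

The pseudocode in [5] always chooses $z^{\rm TR}$ in line 4. It also repeats line 1 until $z\in\mathcal N^2(\beta)$, but we show next that one corrector step suffices. We call the point $z$ after line 1 the *base point* of the iteration.

### 3.2 Basic properties of the steps

**Lemma 3.1.** *Suppose that an iteration starts in $\mathcal N^2(\bar\beta)$ with gap $\mu$. Then its base point lies in $\mathcal N^2(\beta)$ and has gap $\mu$, and all its steps stay in $\overline{\mathcal N}^2(\bar\beta)$. Moreover,*

$$\overline\mu(z^{\rm a})=(1-\alpha^{\rm a})\mu,\qquad \overline\mu(z^{\rm TR})\le\frac{\|d^{\rm TR}\|}{35\beta}\,\mu.\tag{3}$$

*Proof.* **Corrector step.** The gap is constant along this step, and

$$E(z+\alpha\Delta z^{\rm c})=(1-\alpha)E(z)+\alpha^2\Delta x^{\rm c}\Delta s^{\rm c}.$$

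By Lemma 2.2, $\|\Delta x^{\rm c}\Delta s^{\rm c}\|\le\bar\beta^2\mu/(2(1-\bar\beta))\le\beta\mu$. So the error has norm at most $\bar\beta\mu$ for $\alpha\in[0,1]$, and at most $\beta\mu$ for $\alpha=1$.

**Affine scaling step.** The same formula for the error holds with $\Delta z^{\rm a}$, and the gap is $(1-\alpha)\mu$. For $\alpha\le\alpha^{\rm a}$, the norm of the error divided by the gap is at most $\beta+g(\alpha)\le82\beta$. In both steps all products $x_is_i$ stay positive, so $x$ and $s$ stay positive by continuity.

**Trust region step.** Let $z'=z+\alpha\Delta z^{\rm TR}$ with $0\le\alpha\le\alpha^{\rm TR}$ and $\alpha<1$. Then

$$u'=u(\mathbf 1+\alpha a^{\rm TR}),\qquad v'=(1-\alpha)\,v\Big(\mathbf 1+\frac{\alpha}{1-\alpha}d^{\rm TR}\Big).$$

We have $\frac\alpha{1-\alpha}\hat r\le36\beta$ and $\|d^{\rm TR}\|\le1.01\hat r/(1-18\beta)$. Hence $\frac\alpha{1-\alpha}\|d^{\rm TR}\|\le37\beta$, and $z'>\mathbf 0$. With $t=(1-\alpha)\mu$, inequality (1) gives

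$$\|x's'-t\mathbf 1\|\le\big((1+\beta)(1+18\beta)(1+37\beta)-1\big)t\le57\beta t .$$

It follows that $|\overline\mu(z')-t|\le57\beta t$. Also $\|E(z')\|\le57\beta t$, because $\overline\mu(z')\mathbf 1$ is the multiple of $\mathbf 1$ nearest to $x's'$. Thus $z'\in\mathcal N^2(58\beta)$. If $\alpha^{\rm TR}=1$, we reach the endpoint by letting $\alpha\to1$. Finally,

$$\overline\mu(z^{\rm TR})\le(1+57\beta)\frac{\hat r}{36\beta}\mu\le\frac{(1+57\beta)(1+18\beta)}{36\beta}\|d^{\rm TR}\|\mu\le\frac{\|d^{\rm TR}\|}{35\beta}\mu. \qquad ∎$$

Theorem 1.1(i) follows by induction. We also need a condition under which the algorithm finds a given partition.

**Lemma 3.2.** *Let $z\in\mathcal N^2(\beta)$. Suppose that the drift $a^{\rm a}$ of $\Delta z^{\rm a}$ with respect to some partition satisfies $\|a^{\rm a}\|\le32\beta$. Then the test succeeds, and this partition is the associated one.*

*Proof.* We have $\Delta u^{\rm a}/u=a^{\rm a}$ and $\Delta v^{\rm a}/v=-\mathbf 1-a^{\rm a}$. Thus $\kappa\le(1+\beta)(1+32\beta)32\beta<320\beta/9$, and $|\Delta u_i^{\rm a}/u_i|<|\Delta v^{\rm a}_i/v_i|$ for every $i$. ∎

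## 4 Optimality of the Trust Region IPM

In this section, $[z^1,z^0]\subseteq\overline{\mathcal N}^2(\bar\beta)$ is a segment whose endpoints have gaps $\nu_1<\nu_0$. We show that only $O(1)$ base points have their gap in $[\nu_1,\nu_0]$.

### 4.1 Progress of the affine scaling step

**Lemma 4.1.** *There is an absolute constant $c_0\in(0,1)$ such that at every $z\in\mathcal N^2(\beta)$ with gap $\mu\in[\nu_1,\nu_0]$,*

$$\alpha^{\rm a}\mu\ge c_0\min\{\mu,\ \nu_0-\nu_1\}.$$

*Proof.* Choose $h$ with $|h|\mu=\min\{\mu,(\nu_0-\nu_1)/2\}$, and choose its sign so that $(1+h)\mu\in[\nu_1,\nu_0]$. Let $\tilde z$ and $z'$ be the points of the segment with gaps $\mu$ and $(1+h)\mu$. Put

$$p:=x'/\tilde x-\mathbf 1,\qquad q:=s'/\tilde s-\mathbf 1 .$$

In this proof, $f\approx f'$ means that $\|f-f'\|=O(\beta)$ with an absolute constant.

Lemma 2.4 gives $pq\approx\mathbf 0$. Also $(\mathbf 1+p)(\mathbf 1+q)=x's'/(\tilde x\tilde s)\approx(1+h)\mathbf 1$. Therefore $p+q\approx h\mathbf 1$. Since $p,q\ge-\mathbf 1$ and $|h|\le1$, all entries of $p$ and $q$ are $O(1)$.

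Lemma 2.3 for the two trivial partitions, together with (1), gives $\tilde x/x\approx\mathbf 1$ and $\tilde s/s\approx\mathbf 1$. So the direction $\Delta z:=z'-\tilde z$ has local coordinates $\Delta\bar x\approx p$ and $\Delta\bar s\approx q$ at $z$. The two local coordinate vectors of $\Delta z+h\Delta z^{\rm a}$ thus have a sum of norm $O(\beta)$. By Lemma 2.2, each of them has norm $O(\beta)$. Hence

$$h\Delta\bar x^{\rm a}\approx-p,\qquad h\Delta\bar s^{\rm a}\approx-q,\qquad h^2\Delta\bar x^{\rm a}\Delta\bar s^{\rm a}\approx pq\approx\mathbf 0 .$$

This shows that $h^2\kappa=O(\beta)$. Now either $\alpha^{\rm a}=3/4$, or $(\alpha^{\rm a})^2\kappa\ge80\beta(1-\alpha^{\rm a})\ge20\beta$. In both cases $\alpha^{\rm a}=\Omega(|h|)$. ∎

### 4.2 ℓ₂-polarization and the trust region step

Along a long segment, $u$ changes little for a suitable partition.

**Lemma 4.2.** *If $\nu_1\le\nu_0/5$, then there is a partition such that $\|\phi(z,z')\|\le28\bar\beta$ for all $z,z'\in\mathcal N^2(\beta)$ with gaps in $[\nu_1,\nu_0]$.*

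*Proof.* Choose the partition so that $v^1/v^0\le u^1/u^0$. These vectors are nonnegative, and their product $x^1s^1/(x^0s^0)$ has entries at most $\frac{1+\bar\beta}{5(1-\bar\beta)}<\frac14$. So the entries of $v^1/v^0$ are at most $1/2$. By Lemma 2.4,

$$\Big\|\frac{u^1}{u^0}-\mathbf 1\Big\|\le2\,\Big\|\frac{(u^1-u^0)(v^1-v^0)}{u^0v^0}\Big\|\le\frac{8\bar\beta(\nu_0+\nu_1)}{(1-\bar\beta)\nu_0}\le10\bar\beta .$$

By convexity, $\|\tilde u/u^0-\mathbf 1\|\le10\bar\beta$ for every $\tilde z$ on the segment. Take $\tilde z$ with the same gap as $z$. Then Lemma 2.3 and (1) give $\|u/u^0-\mathbf 1\|\le13\bar\beta$. The same holds for $u'$, so

$$\|u'/u-\mathbf 1\|\le\frac{26\bar\beta}{1-13\bar\beta}\le28\bar\beta. \qquad ∎$$

If $u$ changes by at most $10\beta$ on the way to a distant point, then one trust region step overtakes that point.

**Lemma 4.3.** *Let $z,z'\in\mathcal N^2(\beta)$ have gaps $\mu$ and $\rho\mu$, where $\rho\le1/100$. Suppose that $\|\phi(z,z')\|\le10\beta$ for some partition. Then an iteration with base point $z$ ends with gap less than $\rho\mu$.*

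*Proof.* Write $\phi=\phi(z,z')$. We have $v'/v=\rho f$, where

$$f:=\frac{x's'/(\rho\mu)}{(xs/\mu)(\mathbf 1+\phi)}$$

satisfies $\|f-\mathbf 1\|\le13\beta$ by (1). The direction $\Delta z:=(z'-z)/(1-\rho)$ has drift $a=\phi/(1-\rho)$ and residual $d=\rho(f-\mathbf 1)/(1-\rho)$. Thus

$$\|a\|\le11\beta,\qquad\|d\|\le14\beta\rho .$$

The local coordinates of $\Delta z-\Delta z^{\rm a}$ sum to $a+d$. Lemma 2.2 gives $\|a-a^{\rm a}\|\le1.01\|a+d\|\le12\beta$, so $\|a^{\rm a}\|\le23\beta$. By Lemma 3.2, the algorithm solves (TR) for the given partition.

The direction $\Delta z$ is feasible for both problems in (TR), so $\|d^{\rm TR}\|\le\|d\|\le14\beta\rho$. By (3), $\overline\mu(z^{\rm TR})\le\frac{14}{35}\rho\mu<\rho\mu$. ∎

### 4.3 The potential

For a fixed partition, let $\Phi(z):=\sum_i\log u_i$. When $u$ changes by more than $10\beta$, the potential drops by an amount comparable to the square of the change.

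**Lemma 4.4.** *Let $z,z'\in\mathcal N^2(\beta)$ have gaps $\mu$ and $\rho\mu$, where $\rho\le1/100$. If $\phi=\phi(z,z')$ satisfies $10\beta\le\|\phi\|\le1/8$, then*

$$\tfrac18\|\phi\|^2\le\Phi(z)-\Phi(z')\le\tfrac98\|\phi\|^2 .$$

*Proof.* Identity (2) can be rearranged as

$$(1-\rho)\mu\sum_i\phi_i=\langle\phi,E(z')-E(z)\rangle-\sum_i x_i's_i'\frac{\phi_i^2}{1+\phi_i}.$$

Dividing by $\mu$, we get

$$0.99\,\Big|\sum_i\phi_i\Big|\le1.01\beta\|\phi\|+0.02\|\phi\|^2\le0.121\|\phi\|^2 .$$

Hence $|\sum_i\phi_i|\le\frac18\|\phi\|^2$. The claim follows because $\Phi(z)-\Phi(z')=-\sum_i\log(1+\phi_i)$, and $t^2/4\le t-\log(1+t)\le t^2$ for $|t|\le1/8$. ∎

### 4.4 Proof of the iteration bound

*Proof of Theorem 1.1(ii).* The gaps of the base points decrease strictly and lie in $[\mu_1,\mu_0]$. This interval is covered by the gap ranges of $\mathrm{SLC}(\mathcal N^2(\bar\beta),\mu_1,\mu_0)$ segments in $\overline{\mathcal N}^2(\bar\beta)$. Fix one of them, with range $[\nu_1,\nu_0]$. It suffices to show that $T=O(1)$ whenever $T$ consecutive base points have gaps in this range.

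Every iteration makes at least the progress of the affine scaling step. By Lemma 4.1, an iteration with gap $\mu$ in the range lowers the gap by at least $c_0\min\{\mu,\nu_0-\nu_1\}$.

**Short segments.** If $\nu_1>\nu_0/5$, this decrease is at least $c_0(\nu_0-\nu_1)/4$. Thus $T\le1+4/c_0$.

**Long segments.** If $\nu_1\le\nu_0/5$, the decrease is at least $4c_0\mu/5$. So there is an absolute constant $L$ such that any $L$ of these iterations divide the gap by at least $100$. Let $z^{(0)},\dots,z^{(K)}$ be every $L$-th base point, where $K=\lfloor(T-1)/L\rfloor$. We may assume that $K\ge1$.

Use the partition of Lemma 4.2. For all $i<j$,

$$10\beta<\|\phi(z^{(i)},z^{(j)})\|\le28\bar\beta<\tfrac18 .$$

The upper bound is Lemma 4.2. If the lower bound failed, then by Lemma 4.3 the iteration at $z^{(i)}$ would end with a gap smaller than that of $z^{(j)}$. This is impossible, since $z^{(j)}$ comes later.

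Apply Lemma 4.4 to each consecutive pair, and then to the pair $(z^{(0)},z^{(K)})$:

$$\frac K8(10\beta)^2\le\Phi(z^{(0)})-\Phi(z^{(K)})\le\frac98(28\bar\beta)^2 .$$

Since $\bar\beta=82\beta$, we conclude that $K=O(1)$, and so $T=O(1)$. ∎

## 5 Solving the ℓ₂-Trust Region Problem

In local coordinates, both problems in (TR) have the form

$$\min\{\|\mathbf 1_J+y_J\|:\ \|y_I\|\le\gamma,\ y\in\operatorname{Im}(\mathbf V)\}.\tag{4}$$

Here $\gamma=12\beta$, and $(I,J)$ is $(B,N)$ or $(N,B)$. The columns of $\mathbf V$ form a basis of $\operatorname{diag}(x)^{-1}\ker(\mathbf A)$ or of $\operatorname{diag}(s)^{-1}\operatorname{Im}(\mathbf A^\top)$.

**Theorem 5.1.** *For $\delta=1/64$, a $\delta$-optimal solution of (4) can be computed deterministically in $O(n^\omega\log n)$ operations.*

### 5.1 The Lagrangian

Let $\mathbf V_I$ and $\mathbf V_J$ be the row submatrices of $\mathbf V$. The matrices $\mathbf G:=\mathbf V_J^\top\mathbf V_J$ and $\mathbf H:=\mathbf V_I^\top\mathbf V_I$ are positive semidefinite, and their sum is positive definite. They can therefore be diagonalized by a common congruence. Equivalently, $\operatorname{Im}(\mathbf V)$ has a basis $(y^k)$ such that the $y^k_I$ are pairwise orthogonal, and so are the $y^k_J$. This basis is used only in the analysis.

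Put $g_k:=\|y_J^k\|^2$ and $h_k:=\|y^k_I\|^2$. For $\lambda\ge0$, the vector

$$y(\lambda):=-\sum_{k:\,g_k>0}\frac{\langle\mathbf 1_J,y_J^k\rangle}{g_k+\lambda h_k}\,y^k$$

minimizes $\|\mathbf 1_J+y_J\|^2+\lambda\|y_I\|^2$ over $\operatorname{Im}(\mathbf V)$.

We can compute $y(\lambda)=\mathbf V\xi$ from one linear system. For $\lambda>0$, solve $(\mathbf G+\lambda\mathbf H)\xi=-\mathbf V_J^\top\mathbf 1_J$. For $\lambda=0$, take any solution $(\xi,\xi')$ of $\mathbf G\xi=-\mathbf V_J^\top\mathbf 1_J$, $\mathbf H\xi=\mathbf G\xi'$. In the basis $(y^k)$, the last equation says exactly that the coordinates with $g_k=0$ vanish.

Let $\sigma_1\ge\dots\ge\sigma_\ell>0$ be the ratios $g_k/h_k$ with $g_kh_k>0$. Following [5], we call them the *critical points*. There are $w_k\ge0$ such that

$$\psi(\lambda):=\frac{\|y(\lambda)_I\|^2}{\gamma^2}=\sum_{k=1}^\ell\frac{w_k}{(\sigma_k+\lambda)^2}.\tag{5}$$

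Thus $\psi(\lambda)$ is nonincreasing, and $\lambda^2\psi(\lambda)$ is nondecreasing.

If $\psi(0)\le1+\delta$, then $y(0)$ is $\delta$-optimal. So is $y(\lambda)$ whenever $1\le\psi(\lambda)\le1+\delta$, because every feasible $y$ then satisfies

$$\|\mathbf 1_J+y(\lambda)_J\|^2\le\|\mathbf 1_J+y_J\|^2+\lambda\big(\|y_I\|^2-\|y(\lambda)_I\|^2\big)\le\|\mathbf 1_J+y_J\|^2 .$$

### 5.2 The critical points

**Lemma 5.2.** *Numbers $\hat\sigma_1,\dots,\hat\sigma_\ell$ with $\sigma_k/n\le\hat\sigma_k\le n\sigma_k$ can be computed in $O(n^\omega\log n)$ operations.*

*Proof.* Let $\mathbf M=(\mathbf G+\mathbf H)^{-1}\mathbf H$. From its characteristic polynomial we obtain, in $O(n^2)$ further operations, the coefficients of

$$\det(\mathbf I+(\lambda-1)\mathbf M)=\prod_k\frac{g_k+\lambda h_k}{g_k+h_k}=C\lambda^j\prod_{k=1}^\ell(\lambda+\sigma_k),$$

where $C>0$ and $j\ge0$. The nonzero coefficients are $Ce_0,\dots,Ce_\ell$, where $e_k$ is the $k$-th elementary symmetric polynomial in $\sigma_1,\dots,\sigma_\ell$. Set $\hat\sigma_k:=e_k/e_{k-1}$.

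Every $k$-subset of $[\ell]$ contains an index at least $k$. Deleting that index shows that $e_k\le n\sigma_ke_{k-1}$. Every $(k-1)$-subset misses an index at most $k$. Adding that index shows that $\sigma_ke_{k-1}\le ke_k$. ∎

### 5.3 The algorithm

Let $\varepsilon:=\delta/3$ and $t_k:=\varepsilon\hat\sigma_k/n$, so that $\varepsilon\sigma_k/n^2\le t_k\le\varepsilon\sigma_k$.

> **Algorithm 2: Trust region solver.**
>
> 1. If $\psi(0)\le1+\delta$, return $y(0)$.
> 2. By sorting and binary search, find the largest $t\in\{t_1,\dots,t_\ell\}$ with $\psi(t)\ge1$.
> 3. Set $\lambda:=t\,\|y(t)_I\|_\infty/\gamma$.
> 4. While $\psi(\lambda)>1+\delta$, multiply $\lambda$ by $1+\varepsilon$.
> 5. Return $y(\lambda)$.

*Proof of Theorem 5.1.* Assume that $\psi(0)>1+\delta$. The smallest $t_k$ is at most $\varepsilon\sigma_j$ for every $j$. By (5), the value of $\psi$ there is at least $\psi(0)/(1+\varepsilon)^2\ge1$. So the number $t$ in line 2 exists.

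Let $\tau:=t\sqrt{\psi(t)}\ge t$. Then $\psi(\tau)\ge t^2\psi(t)/\tau^2=1$. Line 3 gives $\lambda\in[\tau/\sqrt n,\tau]$, so initially $\psi(\lambda)\ge1$. Each update divides $\psi(\lambda)$ by at most $(1+\varepsilon)^2\le1+\delta$ and therefore preserves this inequality. Hence the output is $\delta$-optimal.

We claim that $\psi(R\tau)\le1+\delta$ for $R:=2n^2/\varepsilon^2$. Split the sum (5) into two parts.

- If $t_k\le t$, then $\sigma_k+t\le\varepsilon Rt$. At $R\tau$, these terms sum to at most $\big(\frac{\varepsilon Rt}{R\tau}\big)^2\psi(t)=\varepsilon^2$.
- If there are terms with $t_k>t$, let $t'$ be the least such $t_k$. Then $\psi(t')<1$, and $t'\le\varepsilon\sigma_k$ for all these terms. At any $\lambda\ge0$, they sum to at most $(1+\varepsilon)^2\psi(t')<(1+\varepsilon)^2$.

The claim follows from $\varepsilon^2+(1+\varepsilon)^2\le1+\delta$. Line 4 thus makes $O(\log(R\sqrt n))=O(\log n)$ updates. In total, we compute one characteristic polynomial and solve $O(\log n)$ linear systems. ∎

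*Proof of Theorem 1.1(iii).* The corrector and affine scaling directions solve linear systems, and Theorem 5.1 gives $\Delta z^{\rm TR}$. It remains to find the step lengths. All comparisons below can be made after squaring, so no square roots are needed.

If $r=0$, let $\hat r=0$. Otherwise let $\hat r$ be the last term of the sequence $1.01^j\|(\mathbf 1+a^{\rm TR})d^{\rm TR}\|_\infty$, $j\ge0$, that does not exceed $r$. Its index is $O(\log n)$.

Suppose that the test fails. Lemma 2.2 gives $\kappa\le n/2$, so $g(\beta/n)<80\beta<g(3/4)$. Let $\alpha^{\rm a}$ be the first term of $\min\{1.002^j\beta/n,\,3/4\}$ at which $g\ge80\beta$. From one term to the next, $g$ grows by a factor at most $1.002^2/0.994<81/80$, so $g(\alpha^{\rm a})\le81\beta$. Repeated squaring and binary search on $j$ find this term in $O(\log\log(n/\beta))$ operations.

For rational data, all numbers in an iteration have size polynomial in the size of $(\mathbf A,z,\bar\beta)$. Indeed, the geometric searches use only exponents $O(\log(n/\beta))$, and elimination produces ratios of minors. The algorithm of [8] applies elimination to columns of the powers $\mathbf M^j$ with $j=O(n)$. ∎

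As in [5], this size bound concerns a single iteration. See [4] for controlling sizes over a whole run.

## A The Comparison of Predictor Steps Cannot Be Omitted

**Proposition A.1.** *Let $\bar\beta\in(0,2^{-8}]$, $k\ge100$, and $n=2k+1$. Change line 4 of Algorithm 1 so that it always moves along $\Delta z^{\rm TR}$, with any nonnegative step length that keeps the iterate in $\overline{\mathcal N}^2(\bar\beta)$. There is an instance with $\mathrm{SLC}(\mathcal N^2(\bar\beta),20\beta,25\beta)=1$ on which this algorithm needs $\Omega(\sqrt n/\bar\beta)$ iterations to reduce the gap from $25\beta$ to $20\beta$.*

*Proof.* Index the variables by $\{0\}\cup F\cup N$, where $|F|=|N|=k$, and put $B=\{0\}\cup F$. Consider

$$\min\sum_{j\in N}x_j\quad\text{s.t.}\quad x_0+x_j=1\ \ (j\in N),\qquad x_i=1\ \ (i\in F),\qquad x\ge\mathbf 0 .$$

Here $\mathcal D=\{s\ge\mathbf 0:\sum_{j\in N}s_j=k+s_0\}$.

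Let $z\in\mathcal N^2(\beta)$ have gap $\mu\in[20\beta,30\beta]$, and let $t=1-x_0$ be the common value of the $x_j$, $j\in N$. Both $x_0s_0$ and $t(k+s_0)/k$ lie in $[(1-\beta)\mu,(1+\beta)\mu]$. It follows that

$$x_0\ge0.99,\qquad t/x_0\le31\beta,\qquad s_0/x_0\le31\beta,\qquad t\ge19\beta .$$

**The test succeeds.** Solving the affine scaling equations gives $\Delta x^{\rm a}_0=tk/(k+s_0/x_0)$. With respect to $(B,N)$, the drift has absolute value at most $31\beta$ at index $0$ and at most $31\beta/k$ on $N$. It vanishes on $F$. By Lemma 3.2, the test succeeds and $(B,N)$ is the associated partition.

In particular, the affine scaling step from the central path point with gap $25\beta$ has length $3/4$. By Lemma 3.1, the straight line complexity in the statement is one.

**The trust region step is short.** The dual problem in (TR) has optimum zero, attained by $\Delta s_B=-s_B$ and $\Delta s_N=-s_0s_N/(k+s_0)$. So a step of length $\alpha$ along $\Delta z^{\rm TR}$ multiplies $x_is_i$ by $1-\alpha$ for $i\in F$. In particular, $\alpha\le1$.

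For $j\in N$, the radius constraints give $|\Delta x^{\rm TR}_j|=|\Delta x^{\rm TR}_0|\le12.2\beta<2t/3$ and $|\Delta s_j^{\rm TR}|\le13\beta s_j$. So the step multiplies $x_js_j$ by at least $1-0.7\alpha$.

Put $\theta=\bar\beta/\sqrt k$. At any point of $\overline{\mathcal N}^2(\bar\beta)$, the average of $k$ of the products $x_is_i$ is within a factor $1\pm\theta$ of the gap. Averaging over $N$ and over $F$, we find that the new gap $\mu^+$ satisfies

$$(1-0.7\alpha)\frac{1-\theta}{1+\theta}\le\frac{\mu^+}{\mu}\le(1-\alpha)\frac{1+\theta}{1-\theta}.$$

This forces $\alpha=O(\theta)$ and $|\mu^+/\mu-1|=O(\theta)$. Starting from $25\beta$, the gap therefore needs $\Omega(1/\theta)$ iterations to leave the interval $(20\beta,30\beta]$. ∎
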